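# Autonomous inertial dynamics with Tikhonov regularization: the Hessian-driven damping dictates the rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex minimization in a Hilbert space, inertial dynamics with a vanishing Tikhonov term can combine fast decay of the values, fast decay of the gradients, and strong convergence to the minimum norm minimizer. Their coefficients follow a prescribed schedule. Attouch, Balhag, Chbani and Riahi asked whether an autonomous system can do the same. We show that it can, and we identify what this requires. For each $r\in[1,2]$ we give a second-order system whose coefficients depend only on the current position, velocity and gradient. Its trajectories converge strongly to the minimum norm minimizer, with values $o(t^{-r})$ and gradients $\mathcal O(t^{-r})$. Its Hessian-driven damping coefficient has order $\|\nabla f\|^{1/r-1}$, and we prove that this order is necessary when the other forces are sufficiently regular. In particular, with a bounded Hessian coefficient, no continuous feedback combines minimum norm selection with the rate $\mathcal O(1/t^2)$, and the best exponent for a locally Lipschitz feedback is that of steepest descent. When the optimal value is known the obstruction disappears, and we obtain an accelerated autonomous version of Haugazeau's method without Hessian.

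**Keywords:** autonomous systems; closed-loop control; convex optimization; Haugazeau method; Hessian-driven damping; minimum norm solution; Tikhonov regularization.

**Mathematics Subject Classification:** 37N40, 46N10, 65K05, 65K10, 90C25.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the minimization of a function $f$ under the standing hypothesis

$$
(\mathcal A)\quad\begin{cases} f:\mathcal H\to\mathbb R \text{ is convex and } \mathcal C^2,\text{ and } \nabla f \text{ is Lipschitz continuous on bounded sets};\\ S:=\operatorname{argmin} f \text{ is nonempty, and } x^* \text{ is its element of minimum norm.}\end{cases}
$$

Attouch, Balhag, Chbani and Riahi [3] studied the system

$$
{\rm (TRISH)}\qquad \ddot x+\delta\sqrt{\varepsilon(t)}\,\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)+\varepsilon(t)x=0 .
$$

For $\varepsilon(t)=t^{-r}$ with $1\le r<2$, and constants $\delta>2$, $\beta>0$, they obtained three properties at once:

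- $f(x(t))-\min f=\mathcal O(t^{-r})$;
- $\int^{+\infty} t^{(3r-2)/2}\|\nabla f(x(t))\|^2dt<+\infty$;
- $x(t)\to x^*$ strongly.

In [3, Section 6] they name as one of the main challenges the question of obtaining such results with an autonomous system, and they point to Haugazeau's method as a model. A closed-loop Tikhonov regularization is asked for again in [7, Section 6].

This paper answers the question. By an autonomous system we mean an equation

$$
\ddot x+\gamma\,\dot x+\beta\,\nabla^2f(x)\dot x+\chi\,\nabla f(x)+\varepsilon\, x=0 \tag{1}
$$

whose scalar coefficients are fixed functions of $(x,\dot x,f(x),\nabla f(x))$. No further state variable is allowed, since adjoining the time would make any system autonomous.

### 1.1 The role of the closed-loop Tikhonov regularization

The selection of $x^*$ by a damped inertial system goes back to Attouch and Czarnecki [8]. Coupling the viscous damping with $\sqrt{\varepsilon(t)}$ gave fast rates in [4, 9], and time scaling and averaging gave the rate $1/t^2$ in [7]. Strong convergence under the critical schedule $c/t^2$ was proved recently, by Li and Xiao [18] in continuous time and by Shehu [22] for the inertial forward–backward algorithm. All these schedules are fixed in advance.

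Closed-loop damping and time scaling have been studied in [5, 6, 19, 20], without minimum norm selection. Haugazeau's method [11, 16] and its first-order continuous version [12] are autonomous and select $x^*$, but they are not accelerated.

The difficulty in combining the two features is that a feedback cannot tell $x^*$ from another minimizer, because the gradient vanishes at both. A scheduled Tikhonov term brings back a trajectory that has gone too far into $S$. An autonomous system may have no way of doing so.

### 1.2 The role of the Hessian-driven damping

In (TRISH), the Hessian term attenuates oscillations and improves the gradient estimates. The other two properties hold without it [4]. In an autonomous system its role is decisive.

Consider a trajectory moving down a small slope $p$ in dimension one. The slope may fall to zero over a distance of order $p$, and the trajectory must then stop within that distance. The rate $1/t^2$ calls for a speed of order $\sqrt p$. Stopping in time then takes a force of order one, whereas a continuous force is small near an equilibrium. The Hessian term is the only remaining brake. It removes a speed of order $\beta p$, which suggests $\beta\approx p^{-1/2}$. We prove that this order is necessary, and that it is sufficient in every Hilbert space.

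### 1.3 A model result

The following statement is the case $r=2$ of Theorems 2 and 3.

**Theorem 1.**

*(i) Assume $(\mathcal A)$ and $\nabla f(0)\ne0$. Set*

$$
\theta=\frac{\sqrt{\langle \dot x,x\rangle^2-4\|x\|^2\langle\nabla f(x),x\rangle}-\langle \dot x,x\rangle}{2\|x\|^2}.
$$

*For every sufficiently small $\tau>0$, the system*

$$
\ddot x+\frac{15}{8}\theta\,\dot x+\frac1\theta\nabla^2f(x)\dot x+\nabla f(x)+\frac34\theta^2x=0,\qquad x(0)=-\tau\nabla f(0),\quad \dot x(0)=0,
$$

*has a unique global solution. As $t\to+\infty$,*

- $f(x(t))-\min f=o(1/t^2)$;
- $\|\nabla f(x(t))\|=\mathcal O(1/t^2)$;
- $x(t)\to x^*$ *strongly.*

*The Hessian coefficient $1/\theta$ is equivalent to $(\|x^*\|/\|\nabla f(x(t))\|)^{1/2}$.*

*(ii) Let $\mathcal H=\mathbb R$. Consider any system (1) in which $\gamma\dot x+\chi\nabla f+\varepsilon x$ is a continuous feedback, and $\beta$ is continuous where $\nabla f\neq 0$, with $\beta=o(|\nabla f|^{-1/2})$. Start it at rest from a given $x_0\ge0$. If all its trajectories converge to $x^*$ for every $f$ satisfying $(\mathcal A)$ with $x^*>x_0$, then for one such $f$*

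$$\limsup_{t\to+\infty}\,t^2\big(f(x(t))-\min f\big)=+\infty .$$

The system in (i) has the form of (TRISH), with $\varepsilon=\frac34\theta^2$, $\delta=\frac{5\sqrt3}{4}>2$, and a variable Hessian coefficient. It reaches the critical exponent and gives a pointwise estimate of the gradients. By (ii), a constant Hessian coefficient cannot achieve this with any continuous feedback.

### 1.4 Contents

Section 2 constructs and analyzes the autonomous systems for $1\le r\le2$. Section 3 proves the converse. Section 4 treats the particular case where $\min f$ is known. Section 5 establishes existence and uniqueness for the systems of Section 2. Section 6 discusses the scope of the results.

## 2 Convergence of the autonomous system via Lyapunov analysis

### 2.1 General idea of the proof

Fix $r\in[1,2]$. For $(x,v)\in\mathcal H\times\mathcal H$ with $\langle\nabla f(x),x\rangle<0$, consider the equation in $\theta>0$

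$$
\theta\|x\|^2+\langle v,x\rangle+\theta^{1-r}\langle\nabla f(x),x\rangle=0. \tag{2}
$$

Its left side has a positive derivative in $\theta$, so there is at most one root. Let $\Omega$ be the set of these pairs for which a root exists. Existence is automatic when $r>1$. When $r=1$, it means that $\theta=-\langle v+\nabla f(x),x\rangle/\|x\|^2$ is positive. By the implicit function theorem, $\Omega$ is open and the root $\theta(x,v)$ is $\mathcal C^1$ on $\Omega$.

With $\theta=\theta(x,\dot x)$, we study the autonomous system

$$
{\rm (ATRISH)}_r\qquad \ddot x+\frac{7r+1}{4r}\,\theta\,\dot x+\theta^{1-r}\nabla^2f(x)\dot x+\theta^{2-r}\nabla f(x)+\frac34\theta^2x=0 .
$$

A solution is a $\mathcal C^2$ curve with $(x,\dot x)\in\Omega$. We write $v=\dot x$ and $g=\nabla f(x)$, and introduce the residual

$$
W:=\theta^{r-1}v+g+\theta^r x .
$$

Equation (2) says exactly that $\langle W,x\rangle=0$.

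Where $W=0$, the motion is a time-rescaled steepest descent for $f+\frac{\theta^r}{2}\|\cdot\|^2$. This is the type of flow used, with a schedule, in [7]. The coefficients of ${\rm (ATRISH)}_r$ are chosen so that the Hessian cancels from $\dot W$ and $W$ decays, in the spirit of the Newton-like dynamics of [1, 10].

The main point is to keep the trajectory in $\Omega$, where the feedback can recover $\theta$ from the state. For this we use the normalized variables

$$
e=\frac{x}{\|x\|},\qquad u=\frac{v}{\theta\|x\|},\qquad w=\frac{W}{\theta^r\|x\|},\qquad m=\langle u,e\rangle .
$$

They satisfy

$$
-g=\theta^r\|x\|\,(e+u-w),\qquad \langle w,e\rangle=0. \tag{3}
$$

In particular $1+m>0$ on $\Omega$. We will show that the region

$$
\mathcal R:=\left\{(x,v)\in\Omega:\ \|u\|\le\tfrac12,\ \|w\|\le\tfrac14\right\}
$$

is forward invariant.

**Remark 1.** One gradient step from the origin leads into $\mathcal R$. If $\nabla f(0)=0$, then $x^*=0$ and there is nothing to compute. Otherwise take $x_0=-\tau\nabla f(0)$, with $\tau>0$ so small that $\|\nabla f(x_0)-\nabla f(0)\|\le\frac15\|\nabla f(0)\|$. At $(x_0,0)$ we have $u=0$ and $\theta^r\|x_0\|=-\langle g,e\rangle\ge\frac45\|\nabla f(0)\|$. Moreover $W$ is the component of $g$ orthogonal to $e$, so $\|W\|\le\frac15\|\nabla f(0)\|$. Hence $(x_0,0)\in\mathcal R$.

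### 2.2 Preparatory results

**Lemma 1.** *Set $\kappa:=\dfrac{\langle u,w\rangle}{r+(r-1)m}$. Along every solution of ${\rm (ATRISH)}_r$,*

$$
\frac{d}{dt}\frac1\theta=\frac1{4r}+\kappa, \tag{4}
$$

$$
\frac1{2\theta}\frac{d}{dt}\|u\|^2\le-\frac34\|u\|^2+m\Big(\frac14-\|u\|^2\Big)-\langle u,w\rangle\Big(1-\frac{\|u\|^2}{r+(r-1)m}\Big), \tag{5}
$$

$$
\frac1{2\theta}\frac{d}{dt}\|w\|^2\le\Big(-\frac34+r\kappa-m\Big)\|w\|^2. \tag{6}
$$

*Proof.* Since $m>-1$, the denominator of $\kappa$ is at least $1$. Substituting $g=W-\theta^{r-1}v-\theta^rx$ in the equation gives

$$
\dot v=-\frac{3r+1}{4r}\theta v-\theta^{2-r}W+\frac14\theta^2x-\theta^{1-r}\nabla^2f(x)v. \tag{7}
$$

By the chain rule,

$$\dot W=\theta^{r-1}\dot v+\nabla^2f(x)v+\theta^rv+\dot\theta\,\theta^{r-2}\big((r-1)v+r\theta x\big).$$

After inserting (7), the Hessian disappears:

$$
\dot W=-\theta W+\Big(\dot\theta+\frac{\theta^2}{4r}\Big)\theta^{r-2}\big((r-1)v+r\theta x\big). \tag{8}
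$$

Differentiate $\langle W,x\rangle=0$, use (8), and divide by $\theta^{r-1}\|x\|^2$. This gives

$$
\Big(\dot\theta+\frac{\theta^2}{4r}\Big)\big(r+(r-1)m\big)+\theta^2\langle u,w\rangle=0,
$$

which is (4).

We also have $\frac{d}{dt}\log\|x\|=\theta m$. Together with (4), (7) and (8), this yields

$$
\begin{aligned}
\dot u/\theta&=-\tfrac34u-w+\tfrac14e+(\kappa-m)u-\theta^{-r}\nabla^2f(x)u,\\
\dot w/\theta&=\big(-\tfrac34+r\kappa-m\big)w-\kappa\big((r-1)u+re\big).
\end{aligned}
$$

Take the scalar product of the first line with $u$. Since $\nabla^2f(x)$ is positive semidefinite, we get (5). Take the scalar product of the second line with $w$. Since $\langle w,e\rangle=0$ and $\kappa\langle u,w\rangle\ge0$, we get (6). ∎

**Lemma 2.** *A solution that starts in $\mathcal R$ at time $0$ stays in $\mathcal R$ on its interval of definition. On this interval,*

$$
\frac1{12r}\le\frac{d}{dt}\frac1\theta\le\frac5{12r},\qquad \frac{d}{dt}\|w\|^2\le-\frac\theta6\|w\|^2, \tag{9}
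$$

$$
\|x\|\le2\|x^*\|,\qquad \|g\|\le3\theta^r\|x^*\|,\qquad f(x)-\min f\le\theta^r\|x^*\|^2. \tag{10}
$$

*Proof.* In $\mathcal R$ we have $|m|\le\frac12$ and $|\langle u,w\rangle|\le\frac18$. Moreover $r+(r-1)m\ge\frac{r+1}2\ge\frac{3r}4$. Hence $r|\kappa|\le\frac16$, and (4) and (6) give (9) at every point of $\mathcal R$.

In particular, $\|w\|^2$ has a negative derivative at the points of $\mathcal R$ where $\|w\|=\frac14$. At the points of $\mathcal R$ where $\|u\|=\frac12$, the middle term on the right of (5) vanishes, and the right side is at most $-\frac3{16}+\frac18<0$. Thus every active constraint has a strictly negative derivative, and the solution cannot leave $\mathcal R$.

By (3) and $\|u-w\|\le\frac34$, we have $0<\|g\|\le\frac74\theta^r\|x\|$, and the cosine of the angle between $-g$ and $x$ is at least $\sqrt7/4$. Convexity gives

$$
0\le f(x)-\min f\le\langle g,x-x^*\rangle\le\|g\|\Big(\|x^*\|-\frac{\sqrt7}4\|x\|\Big).
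$$

Therefore $\|x\|\le4\|x^*\|/\sqrt7$ and $\|g\|\le\sqrt7\,\theta^r\|x^*\|$. Finally,

$$
f(x)-\min f\le\frac74\theta^r\|x\|\Big(\|x^*\|-\frac{\sqrt7}4\|x\|\Big)\le\frac{\sqrt7}4\theta^r\|x^*\|^2 . \qquad ∎
$$

We will also use the following classical fact, for curves and for sequences.

**Lemma 3.** *If $x(t)$ is bounded and $f(x(t))\to\min f$, then $\limsup_{t\to+\infty}\langle x^*,x^*-x(t)\rangle\le0$.*

*Proof.* Every weak cluster point $\bar x$ lies in $S$, by weak lower semicontinuity of $f$. Since $x^*$ is the projection of $0$ onto $S$, we have $\langle x^*,x^*-\bar x\rangle\le0$. ∎

### 2.3 Main theorem and its proof

**Theorem 2.** *Assume $(\mathcal A)$ and let $1\le r\le2$. For all initial data in $\mathcal R$, the system ${\rm (ATRISH)}_r$ has a unique solution on $[0,+\infty[$. For all $t>0$,*

$$
f(x(t))-\min f\le\|x^*\|^2\Big(\frac{12r}{t}\Big)^r,\qquad \|\nabla f(x(t))\|\le3\|x^*\|\Big(\frac{12r}{t}\Big)^r .
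$$

*As $t\to+\infty$, the trajectory converges strongly to $x^*$, and*

$$
f(x(t))-\min f=o(t^{-r}),\qquad \|\dot x(t)\|=o(1/t),\qquad t\theta\to4r,\qquad t^r\nabla f(x(t))\to-(4r)^rx^* .
$$

*In particular, the Hessian coefficient $\theta^{1-r}$ is equivalent to $(\|\nabla f(x(t))\|/\|x^*\|)^{1/r-1}$.*

*Proof.* Existence and uniqueness are proved in Section 5, from Lemmas 1 and 2 alone. Note that $x^*\ne0$ by (10).

a) *Rates.* By (9), $\theta\le12r/t$, and (10) gives the two explicit bounds. Also by (9), $\int_0^\infty\theta\,dt=+\infty$, and so $w\to0$. Then $\kappa\to0$, and (4) gives $t\theta\to4r$.

b) *Strong convergence.* We argue as for first-order Tikhonov flows [14]. The definition of $W$ can be written

$$
\dot x=-\theta^{1-r}g-\theta x+\theta\|x\|w .
$$

Set $h=\frac12\|x-x^*\|^2$. Since $\langle g,x-x^*\rangle\ge0$,

$$
\dot h\le\theta\,(-2h+\eta),\qquad \eta:=\langle x^*,x^*-x\rangle+\|x\|\langle w,x-x^*\rangle .
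$$

By a) and Lemma 3, $\limsup\eta\le0$. Since $\int_0^\infty\theta\,dt=+\infty$, Gronwall's inequality gives $h\to0$. It follows that

$$f(x)-\min f\le\|g\|\,\|x-x^*\|=o(\theta^r)=o(t^{-r}).$$

c) *Velocity and gradient.* Use the time $s=\int_0^t\theta$, and set

$$E=\theta^{-r}\big(f(x)-\min f\big)+\tfrac12\|x\|^2.$$

By b), $E\to\frac12\|x^*\|^2$. By (3) and (4),

$$
\frac{dE}{ds}=\|x\|^2\langle w-u,u\rangle+\Big(\frac14+r\kappa\Big)\frac{f(x)-\min f}{\theta^r}=-\|x^*\|^2\|u\|^2+o(1).
$$

Hence $\int_{s-1}^s\|u\|^2\to0$. By (5), $\frac{d}{ds}\|u\|^2\le1$ in $\mathcal R$, so this integral is at least $\frac12\|u(s)\|^4$. Therefore $u\to0$, which means $\|\dot x\|=o(1/t)$. Finally, (3) gives $\theta^{-r}g\to-x^*$. ∎

## 3 Necessity of the Hessian-driven damping

### 3.1 Setting and general idea of the proof

A system intended for all Hilbert spaces must work for $\mathcal H=\mathbb R$, and the obstruction already appears there. Fix $x_0\ge0$ and an open interval $I\supset[x_0,+\infty[$. Consider

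$$
\ddot x+\beta\big(x,\dot x,f(x),f'(x)\big)f''(x)\dot x+G\big(x,\dot x,f(x),f'(x)\big)=0,\qquad x(0)=x_0,\quad\dot x(0)=0. \tag{11}
$$

The function $G$ collects the viscous, gradient and Tikhonov terms of (1). We impose no structure and no sign on it.

We test (11) on the class $\mathcal F$ of functions $f\in\mathcal C^2(\mathbb R)$ such that

$$0\le f''\le1,\qquad \operatorname{argmin}f=[x^*,+\infty[\quad\text{for some }x^*>x_0.$$

These functions satisfy $(\mathcal A)$ and $f'\le0$. Accordingly, we assume that $G(x,v,c,g)$ is continuous on $I\times\mathbb R^2\times]-\infty,0]$, and that $\beta(x,v,c,g)$ is continuous on $I\times\mathbb R^2\times]-\infty,0[$.

On $[x^*,+\infty[$, where $f''=0$, the Hessian term is read as zero. A solution is an $I$-valued function with locally absolutely continuous derivative that satisfies (11) almost everywhere. Local solutions exist by Peano's theorem, and need not be unique.

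**Definition 1.** The feedback $(\beta,G)$ is *selecting* if, for every $f\in\mathcal F$, every maximal solution of (11) is global and converges to $x^*$.

**Definition 2.** Let $1<r\le2$. The feedback satisfies $(\mathcal B_r)$ if

$$
G(x,v,c,g)-G(x,0,c,0)=o\big((|v|+|g|)^{2-r}\big),\qquad \beta(x,v,c,g)=o\big(|g|^{1/r-1}\big)
$$

as $(v,g)\to(0,0)$, uniformly for $(x,c)$ in compact subsets of $I\times\mathbb R$.

For $r=2$, the condition on $G$ follows from continuity. If $G$ is locally Lipschitz, it holds for every $r>1$. The condition on $\beta$ holds whenever $\beta$ is bounded.

**Theorem 3.** *Let $1<r\le2$. If a selecting feedback satisfies $(\mathcal B_r)$, there exists $f\in\mathcal F$ for which every maximal solution of (11) satisfies*

$$
\limsup_{t\to+\infty}\,t^r\big(f(x(t))-\min f\big)=+\infty .
$$

We first show that a trajectory can never pass $x^*$. This forces a speed limit, from which we build a slow function.

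The speed limit is obtained by modifying $f$ just beyond the farthest point visited. This device appears in lower bounds for algorithms with prescribed coefficients [23, 24]. A related negative result is due to Arjevani and Shamir [2], who exclude acceleration for linear methods with constant coefficients. Here the feedback is nonlinear, and the obstruction comes from the selection property.

### 3.2 Preparatory results

In this subsection the feedback is selecting and satisfies $(\mathcal B_r)$.

**Lemma 4.** *We have $G(b,0,c,0)=0$ for all $b\ge x_0$ and $c\in\mathbb R$. Moreover, for every $f\in\mathcal F$, every solution satisfies $x(t)\le x^*$ at all times.*

*Proof.* By continuity we may take $b>x_0$. Let $f=c$ on $[b,+\infty[$, with $f''(x)=\min\{1,6(b-x)_+\}$. Then $f\in\mathcal F$ and $x^*=b$.

To the left of $b$, the ratio $f''/|f'|^{1/2}$ stays bounded as $x\to b$. Since $1/r-1\ge-1/2$, the Hessian term tends to zero as $(x,\dot x)\to(b,0)$. Thus (11) reads $\ddot x=A(x,\dot x)$, where $A$ is continuous at $(b,0)$ with value $a:=-G(b,0,c,0)$.

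Suppose $a\ne0$. Choose $\rho>0$ such that $|A(x,v)-a|\le|a|/2$ when $|x-b|\le\rho$ and $|v|\le\rho$. Set $\tau=\rho/(3|a|)$.

Take a maximal solution. It converges to $b$, so the mean value theorem provides $t_i\to+\infty$ with $\dot x(t_i)\to0$. For large $i$ we have $|\dot x(t_i)|<\rho/2$, and $|x(t)-b|\le\rho$ for all $t\ge t_i$. The velocity then stays in $[-\rho,\rho]$ on $[t_i,t_i+\tau]$. Consequently

$$
|x(t_i+\tau)-x(t_i)|\ge\frac{|a|\tau^2}4-\tau|\dot x(t_i)|,
$$

which contradicts the convergence of $x(t)$. Hence $a=0$.

Now let $f\in\mathcal F$ be arbitrary, and suppose that a maximal solution exceeds $x^*$. Since it converges to $x^*$, it attains a maximum $x(T)>x^*$ at some $T>0$. At that time $\dot x(T)=0$ and $f'(x(T))=0$. By the first assertion, the curve that follows $x$ up to time $T$ and then stays at $x(T)$ is also a solution. It does not converge to $x^*$, a contradiction. ∎

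**Lemma 5 (speed limit).** *For every $\lambda>0$ there exists $p(\lambda)\in]0,\frac12]$ with the following property. Let $f\in\mathcal F$ and $\xi\in]x_0,x_0+1]$ satisfy $0\le f(\xi)\le1$ and $p:=-f'(\xi)\in]0,p(\lambda)]$. If a solution reaches $\xi$ for the first time at $t$, then*

$$\dot x(t)<\lambda p^{1/r}.$$

*Proof.* Choose $\eta>0$ with $\eta(r+4\lambda^{1-r})<\lambda/2$, and write $\nu=\lambda p^{1/r}$. By $(\mathcal B_r)$, Lemma 4 and $r>1$, we can choose $p(\lambda)$ so small that, for $p\le p(\lambda)$, we have $p\le\nu$ and

$$
|G(x,v,c,g)|\le\eta\,\nu^{2-r},\qquad |\beta(x,v,c,g)|\le\eta\,|g|^{1/r-1} \tag{12}
$$

whenever $x\in[x_0,x_0+2]$, $|c|\le1$, $|v|\le\nu$ and $-p\le g<0$.

Suppose $\dot x(t)\ge\nu$. Define $\tilde f=f$ on $]-\infty,\xi]$. On $[\xi,+\infty[$, take for $\tilde f''$ a continuous function with values in $[0,1]$ that equals $f''(\xi)$ at $\xi$, vanishes beyond $\xi+2p$, and has integral $p$. Then $\tilde f\in\mathcal F$, and its least minimizer $\tilde x^*$ is at most $\xi+2p$. On $[\xi,+\infty[$ we have $|\tilde f|\le1$ and $-p\le\tilde f'\le0$.

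The restriction of $x$ to $[0,t]$ solves (11) for $\tilde f$. Extend it to a maximal solution $\tilde x$ for $\tilde f$. This solution is global, and by Lemma 4 it never exceeds $\tilde x^*$. Its velocity therefore equals $\nu/2$ at a first time $t_2>t$. Let $t_1$ be the last time in $[t,t_2]$ at which the velocity equals $\nu$.

On $[t_1,t_2]$ the velocity lies in $[\nu/2,\nu]$ and the position lies in $[\xi,\tilde x^*[$. Hence $t_2-t_1\le4p/\nu$, and (12) applies. Integrate (11) over this interval, with the change of variable $s=-\tilde f'(\tilde x)$ in the Hessian term:

$$
\frac\nu2\le\eta\int_0^ps^{1/r-1}ds+\frac{4p}\nu\,\eta\,\nu^{2-r}=\eta\,(r+4\lambda^{1-r})\,p^{1/r}<\frac\nu2 .
$$

This is a contradiction. ∎

### 3.3 Proof of Theorem 3

For $j\ge1$ set

$$
b_j=x_0+1-2^{1-j},\qquad \ell_j=\frac{b_{j+1}-b_j}3,\qquad \lambda_j=\Big(\frac{\ell_j^{\,r+1}}j\Big)^{1/r}.
$$

Choose a decreasing sequence with $0<p_j\le\min\{p(\lambda_j),\ell_j/(2j)\}$. Define $f$ as follows.

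- $f'=-p_1$ on $]-\infty,b_1]$, and $f'=-p_j$ on $[b_j,b_j+2\ell_j]$.
- On $[b_j+2\ell_j,b_{j+1}]$, $f''$ is the symmetric tent function with integral $p_j-p_{j+1}$.
- $f=0$ on $[x_0+1,+\infty[$.

The $j$-th tent has height at most $2p_j/\ell_j\le1/j$. Thus $f''$ is continuous, including at $x_0+1$, and $f\in\mathcal F$. We have $x^*=x_0+1$, $\min f=0$, and $0\le f\le1$ on $[x_0,+\infty[$.

Let $x$ be a maximal solution. It converges to $x^*$, so it reaches $b_j+\ell_j$ at a first time $T_j$. The running maximum $M(t)=\max_{[0,t]}x$ is locally Lipschitz. At a time $t>0$ where $M'(t)$ exists and is positive, $x$ reaches $M(t)$ for the first time, and $M'(t)=\dot x(t)$. By Lemma 5, $M'\le\lambda_jp_j^{1/r}$ almost everywhere on the set where $b_j<M\le b_j+\ell_j$. Therefore

$$
T_j\ge\frac{\ell_j}{\lambda_jp_j^{1/r}} .
$$

The slope remains equal to $-p_j$ over a further length $\ell_j$, so $f(x(T_j))\ge p_j\ell_j$. Hence

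$$
T_j^{\,r}f(x(T_j))\ge\frac{\ell_j^{\,r+1}}{\lambda_j^r}=j .
$$

Since $f(x(T_j))\le1$, we also have $T_j\to+\infty$. ∎

### 3.4 Optimal exponents

We say that a feedback *has rate $r$* if $f(x(t))-\min f=\mathcal O(t^{-r})$ for every $f\in\mathcal F$ and every maximal solution. The constant may depend on both.

**Corollary 1.** *Take $I=]0,+\infty[$ and $x_0>0$.*

*(i) Let $1<r\le2$, and consider the selecting feedbacks for which $G$ satisfies its condition in $(\mathcal B_r)$. One of them has rate $r$ with $\beta=\mathcal O(|g|^{1/r-1})$. None has rate $r$ with $\beta=o(|g|^{1/r-1})$.*

*(ii) Among selecting feedbacks with $\beta$ bounded and $G$ locally Lipschitz, the best rate is exactly $1$.*

*(iii) If $\beta$ is bounded and $G$ is locally $\alpha$-Hölder, $0<\alpha<1$, a selecting feedback has no rate greater than $2-\alpha$.*

*Proof.* All the negative assertions follow from Theorem 3. For the positive ones, we use ${\rm (ATRISH)}_r$ on $\mathbb R$. In dimension one $W=0$, so $(x_0,0)\in\mathcal R$ for every $f\in\mathcal F$, and Theorem 2 applies. It remains to check the regularity of the feedback.

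For $r=1$, we have $\beta=1$ and $\theta=-(v+g)/x$, so $G$ is smooth.

For $r>1$, equation (2) reads $\theta x+v=\theta^{1-r}|g|$. Its root extends continuously to $g=0$ by $\max\{0,-v/x\}$, and it satisfies

$$\theta\le\max\big\{2|v|/x,\ (2|g|/x)^{1/r}\big\}.$$

Hence $G$ is continuous, and $G=\mathcal O(v^2+|g|^{2/r})=\mathcal O(|v|+|g|)$ as $(v,g)\to(0,0)$.

Finally, replace $\beta=\theta^{1-r}$ by $\min\{\theta^{1-r},(2x/|g|)^{1-1/r}\}$. Since $|g|\le\frac74\theta^rx$ in $\mathcal R$, the equation is unchanged in a neighborhood of $\mathcal R$. The trajectories are therefore the same. ∎

## 4 A particular case: known optimal value

Theorem 3 uses the fact that the feedback cannot anticipate a sudden flattening of $f$. Knowledge of $\min f$ provides this warning. It is available, for instance, in consistent feasibility problems, which are the original setting of Haugazeau's method.

In this section $f$ is convex with an $L$-Lipschitz gradient, $\min f=0$, and $f(0)>0$. Second derivatives are not needed. Consider the ball with diameter $[0,x^*]$,

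$$
B:=\{z\in\mathcal H:\ \langle z,x^*-z\rangle\ge0\}.
$$

For $x\in B$ we have $\|x\|\le\|x^*\|$ and $\|x-x^*\|^2\le\langle x^*,x^*-x\rangle$. By Lemma 3, a minimizing curve or sequence in $B$ converges strongly to $x^*$. This is Haugazeau's principle.

The projection of $0$ onto any closed convex set containing $x^*$ lies in $B$. Applying this to the half-space $\{z: f(0)+\langle\nabla f(0),z\rangle\le0\}$ gives the starting point

$$
x_0:=-\frac{f(0)}{\|\nabla f(0)\|^2}\nabla f(0)\in B\setminus\{0\}.
$$

The only minimizer in $B$ is $x^*$, so we may assume $f(x_0)>0$.

### 4.1 An autonomous system without Hessian

Write $f=f(x)$ and $g=\nabla f(x)$. Define

$$
z=x+\frac{\dot x}{\sqrt f},\qquad V=f+\langle g,z-x\rangle,
$$

and the feedbacks

$$
\chi=\min\Big\{1,\frac{2V_+}f\Big\},\qquad \varepsilon=-\chi\,\frac{V+\langle g,z\rangle}{\|z\|^2},\qquad \gamma=\sqrt f+\frac\varepsilon{\sqrt f}-\frac{\langle g,\dot x\rangle}{2f}.
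$$

Here $\gamma$ and $\varepsilon$ may take either sign.

**Theorem 4.** *The system*

$$
\ddot x+\gamma\dot x+\chi\nabla f(x)+\varepsilon x=0,\qquad x(0)=x_0,\quad\dot x(0)=0,
$$

*has a unique global solution. Along it, $0\le\chi\le1$, $\gamma$ is bounded, and $\varepsilon\to0$. Moreover $x(t)\to x^*$ strongly, and*

$$
f(x(t))\le\frac{16\exp(\|x^*\|^2/2)}{t^2}\qquad\text{for all }t>0.
$$

*Proof.* The equation is equivalent to

$$
\dot x=\sqrt f\,(z-x),\qquad \dot z=-\frac{\chi g+\varepsilon z}{\sqrt f},\qquad x(0)=z(0)=x_0,
$$

as one sees by differentiating the first relation. This vector field is locally Lipschitz on $\{f>0,\ z\ne0\}$. Along the maximal solution, the choice of $\varepsilon$ gives

$$
\frac{d}{dt}\frac{\|z\|^2}2=\frac{\chi V}{\sqrt f}\ge0. \tag{13}
$$

Set $P=\langle z,x^*-z\rangle$. By (13) and convexity,

$$
\dot P=-\frac{\varepsilon}{\sqrt f}P-\frac\chi{\sqrt f}\big(f+\langle g,x^*-x\rangle\big)\ge-\frac{\varepsilon}{\sqrt f}P .
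$$

Thus $z(t)\in B$. Since $x(t)$ is a weighted average of $x_0$ and of past values of $z$, also $x(t)\in B$. In particular $\|z-x\|\le\|x^*\|$.

The standard inequality $\|g\|^2\le2Lf$ gives $|\dot f|\le\sqrt{2L}\,\|x^*\|f$. So $f$ stays away from zero on bounded time intervals. By (13), $\|z\|\ge\|x_0\|$. The solution is therefore global. The same bounds show that $\varepsilon/\sqrt f$ and $\gamma$ are bounded.

We have $\dot f=\sqrt f\,(V-f)$. Distinguishing the cases $V\ge f/2$ and $V<f/2$ gives $V-f\le\chi V-f/2$. By (13), the function $q=f\exp(-\|z\|^2/2)$ satisfies

$$
\dot q\le-\tfrac12\sqrt f\,q\le-\tfrac12q^{3/2}.
$$

Hence $q\le16/t^2$, which gives the bound on $f$ and shows that $\varepsilon\to0$. Strong convergence follows from $x(t)\in B$. ∎

### 4.2 A stationary algorithm

Set $z_0=x_0$. Given $(x_k,z_k)$, stop if $f(x_k)=0$. Otherwise let $\tau_k\in]0,1[$ solve

$$
L\|z_k\|^2\tau_k^2=2(1-\tau_k)f(x_k), \tag{14}
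$$

and set

$$
\begin{aligned}
y_k&=(1-\tau_k)x_k+\tau_kz_k,\\
z_{k+1}&=\operatorname{argmin}\big\{\|z\|:\ \langle z_k,z-z_k\rangle\ge0,\ \ f(y_k)+\langle\nabla f(y_k),z-y_k\rangle\le0\big\},\\
x_{k+1}&=(1-\tau_k)x_k+\tau_kz_{k+1}.
\end{aligned}
$$

The middle line is Haugazeau's projection onto two half-spaces, which has a closed form [11]. The three-line scheme and its one-step estimate are those of the accelerated level methods of Lan [17] and of Chen, Lan, Ouyang and Zhang [13]. Our only change is the feedback (14), which removes the iteration counter.

**Proposition 1.** *Either the algorithm stops at $x^*$, or $x_k\to x^*$ strongly. All the points generated have norm at most $\|x^*\|$, and*

$$
f(x_k)\le\frac{2L\|x^*\|^2}{(k+2)^2}.
$$

*Proof.* If $z_k\in B$, both half-spaces contain $x^*$, so $z_{k+1}\in B$. By induction and convexity of $B$, all the points lie in $B$.

The first constraint gives $\|z_{k+1}-z_k\|^2\le\|z_{k+1}\|^2-\|z_k\|^2$. The linearization of $f$ at $y_k$ is at most $f(x_k)$ at $x_k$, and at most $0$ at $z_{k+1}$. Since $x_{k+1}-y_k=\tau_k(z_{k+1}-z_k)$, the descent lemma and (14) yield

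$$
f(x_{k+1})\le(1-\tau_k)f(x_k)+\frac{L\tau_k^2}2\big(\|z_{k+1}\|^2-\|z_k\|^2\big)=\frac{L\tau_k^2}2\|z_{k+1}\|^2 .
$$

The descent lemma at the origin gives the same final bound for $f(x_0)$, with $\tau_{-1}=1$. By (14), $\tau_k^2\le(1-\tau_k)\tau_{k-1}^2$, which is Nesterov's recursion [21] with an inequality. It implies $1/\tau_k\ge1/\tau_{k-1}+1/2$, so $\tau_{k-1}\le2/(k+2)$. The estimate follows, and strong convergence follows from $x_k\in B$. ∎

**Remark 2.** Without the optimal value, the two bounds of Proposition 1 are incompatible. This is a discrete form of the speed limit.

Consider a deterministic first-order method on $\mathbb R$, started at $x_0=0$. Suppose its evaluation points satisfy $|x_i|\le|x^*|$ for every convex function with a $1$-Lipschitz derivative and a minimizer. Fix $k\ge1$ and $p=1/(2k+1)$. For $b\ge p$, define a Huber function, as in [15], by

$$f_b(0)=0,\qquad f_b'(x)=-\min\{p,(b-x)_+\}.$$

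Run the method on $f_1$. For $i<k$, the functions $f_1$ and $f_{(i+1)p}$ agree on $]-\infty,ip]$. By induction, $x_{i+1}\le(i+1)p$. Hence

$$f_1(x_k)-\min f_1\ge p(1-kp)-\frac{p^2}2=\frac1{4k+2}.$$

## 5 Existence of solution trajectories for (ATRISH)

Following the method of [1], we pass to a first-order system in which the Hessian does not appear.

**Proposition 2.** *Assume $(\mathcal A)$. For all initial data in $\Omega$, the system ${\rm (ATRISH)}_r$ has a unique maximal solution. If the data lie in $\mathcal R$, this solution is defined on $[0,+\infty[$.*

*Proof.* Set $y=\theta^{r-1}v+\nabla f(x)=W-\theta^rx$. The map $(x,v)\mapsto(x,y)$ is a $\mathcal C^1$ diffeomorphism from $\Omega$ onto the open set

$$
\Omega'=\{(x,y):\ \langle\nabla f(x),x\rangle<0,\ \langle y,x\rangle<0\}.
$$

Indeed, its inverse is given by

$$
\theta=\Big(-\frac{\langle y,x\rangle}{\|x\|^2}\Big)^{1/r},\qquad v=\theta^{1-r}\big(y-\nabla f(x)\big).
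$$

The identities (4) and (8) are pointwise consequences of the chain rule. They show that this diffeomorphism transforms ${\rm (ATRISH)}_r$ into

$$
\dot x=v,\qquad \dot y=-\theta y-\tfrac34\theta^{r+1}x-\big(1+(r-1)\kappa\big)\theta^rv. \tag{15}
$$

Here $\theta$, $v$ and $\kappa$ are locally Lipschitz functions of $(x,y)\in\Omega'$. The Cauchy–Lipschitz theorem gives a unique maximal solution.

Suppose that it starts in $\mathcal R$ and is defined on $[0,T[$ with $T<+\infty$. By (9), $\theta$ stays between two positive constants. So does $\|x\|$, since $|\frac d{dt}\log\|x\||\le\theta/2$. By Lemma 2, the right side of (15) is bounded, and therefore $(x,y)$ has a strong limit as $t\to T$. Moreover

$$
\langle y,x\rangle=-\theta^r\|x\|^2,\qquad \langle\nabla f(x),x\rangle=-(1+m)\theta^r\|x\|^2\le-\tfrac12\theta^r\|x\|^2 .
$$

The limit thus belongs to $\Omega'$, and the solution extends beyond $T$. This contradicts maximality. ∎

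## 6 Conclusion, perspective

The three properties of (TRISH) can be obtained with an autonomous second-order system, up to and including the critical exponent. The mechanism, however, differs from that of the scheduled system. When the other forces are Lipschitz and the optimal value is unknown, the best exponent is determined by the size of the Hessian-driven damping.

The results have two limitations. First, as in Haugazeau's method, the initial data are restricted. Some restriction is needed whenever all minimizers are equilibria, as happens in Lemma 4. Second, for $r>1$ the Hessian coefficient in Theorem 2 is unbounded. That theorem therefore gives no complexity bound for an explicit gradient algorithm, and a proximal discretization is the natural one to study. Theorem 3 shows that, at the rate $1/t^2$, this unboundedness cannot be avoided by any continuous feedback of the form (11).

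One intermediate case remains open. For $1<r<2$, Corollary 1 does not exclude a bounded Hessian coefficient combined with a force that is only Hölder continuous, with exponent at most $2-r$. We do not know whether such a system can select $x^*$ at the rate $t^{-r}$ in every Hilbert space.
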